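\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{The convolution theorem for an edge observed in noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A region of the unit cube in dimension $d\ge2$ lies below an unknown Lipschitz edge. It is observed in Gaussian white noise, or through a marked Poisson process with two different, otherwise arbitrary, finite mark intensities on the two sides. The Lipschitz bound and the noise laws are known. These experiments are not locally asymptotically normal at the rate of estimation. At every fixed edge we prove a convolution theorem and a local asymptotic minimax theorem for the volume of the region and for integrals of continuous functions over it. The bound is explicit. It involves two chi-square divergences and, for the Euclidean Lipschitz condition, the Lorentzian area of the edge. One unbiased randomized estimator is regular and attains the bound at every edge, without any further smoothness.
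\end{abstract}

\subjclass[2020]{Primary 62G20; secondary 62B15, 62G05, 62M40.}
\maketitle

\section{Introduction}

In a locally asymptotically normal model, the limit law of a regular estimator is the efficient normal law convolved with some further noise (H\'ajek, 1970). Much less is known when the parameter has infinite dimension and the experiments are not asymptotically Gaussian. Le Cam (1994) discussed this case, and P\"otzelberger, Schachermayer and Strasser (2000) showed that the theorem can fail there. Janssen and Ostrovski (2013) proved it for boundedly complete shift experiments of arbitrary dimension. Two other parts of their paper are our starting point. They show that locally best unbiased estimators yield a convolution theorem against unbiased competitors, provided that the two are jointly asymptotically normal. They also treat the two endpoints of a density with jumps.

A jump of infinite dimension is an edge, that is, a hypersurface across which the law of the data changes. Already for a single jump point with positive density on both sides, the limit experiment is not Gaussian and the best estimator depends on the loss; see Ibragimov and Has'minskii (1981), Chapter V. For edges, Korostelev and Tsybakov (1993), Chapter 8, found the minimax rate for the area of the region. Gayraud (1997) treated functionals of the support of a density.

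Exact results are available for supports, where there are no observations on one side of the edge. In that case a hull of the data is complete and sufficient, and it produces a uniformly best unbiased estimator. This is due to Rei\ss{} and Selk (2017) for H\"older and monotone boundaries and to Baldin and Rei\ss{} (2016) for convex bodies. Rei\ss{} and Wahl (2019) treat nonlinear functionals, and Last and Molchanov (2022) give a general theory of such hulls. These optimality results compare unbiased estimators with each other. Their method is lost as soon as there is noise on both sides, and in that case we know of no sharp efficiency bound.

We show that the conclusions of the H\'ajek--Le Cam theory hold for Lipschitz edges in noise. There is an explicit best limit law, it is a convolution factor of every regular limit law, and one estimator attains it at every edge. The competing estimators need not be unbiased or asymptotically normal.

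The proof has three steps. Section \ref{sec:2} computes the locally best variance of unbiased estimators exactly. The estimators that approach it require the true edge. Section \ref{sec:3} removes this dependence. The reason this is possible is that a fixed Lipschitz edge is almost everywhere flat on small scales, so it can be located more precisely than the minimax rate suggests. Section \ref{sec:4} obtains Gaussian limit experiments from mixtures over sparse perturbations of the edge, and deduces the lower bounds.

Several of the devices are classical. Correcting a pilot edge with an independent sample goes back to Korostelev and Tsybakov (1993) and Gayraud (1997). Superefficiency at every point of a function class was studied by Brown, Low and Zhao (1997). Information bounds for sums in mixture models appear in Zhang (2005). That a cone of local parameters with interior points suffices for the lower bounds is known from van der Vaart (1989); compare Theorem 2 of Janssen and Ostrovski (2013).

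\medskip
\textbf{The model.} Let $d\ge2$ and $k=d-1$, and write points of $[0,1]^d$ as $z=(x,y)$ with $x\in[0,1]^k$. Let $q:\R^k\to[0,\infty)$ be known, convex, positively homogeneous, and positive except at $0$. The main example is $q(u)=L|u|$. The parameter space is
\[
\Theta=\{g:[0,1]^k\to(0,1)\;:\;g(x)-g(x')\le q(x-x')\text{ for all }x,x'\}.
\]
The region below $g$ is $G=\{(x,y):y\le g(x)\}$. The regions below $g_0$ and $f$ are denoted by $G_0$ and $F$. The law $P_{n,g}$ of the data, for real $n>0$, is one of the following.
\begin{enumerate}
\item[(I)] We observe $dY=1_G\,dz+n^{-1/2}d\mathbb W$, where $\mathbb W$ is a Brownian sheet. Put $\kappa_0=\kappa_1=1$.
\item[(II)] We observe a Poisson process on $[0,1]^d\times\Omega$ with intensity $n\,dz\,\nu_1(d\omega)$ over $G$ and $n\,dz\,\nu_0(d\omega)$ over the complement. Here $\nu_0\ne\nu_1$ are known finite measures on a mark space $\Omega$. Put
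\[
\kappa_0=\int\Big(\frac{d\nu_1}{d\nu_0}-1\Big)^2d\nu_0,\qquad
\kappa_1=\int\Big(\frac{d\nu_0}{d\nu_1}-1\Big)^2d\nu_1,
\]
with the value $\infty$ if the density does not exist.
\end{enumerate}
For a continuous $\varphi:[0,1]^d\to\R^r$ we estimate
\[
\psi(g)=\int_G\varphi(z)\,dz\qquad\text{at the rate}\qquad\sigma_n=n^{-(d+1)/(2d)}.
\]
Estimators may be randomized.

\begin{defn}
A sequence $T_n$ is \emph{regular at $g_0\in\Theta$ with limit $Q$} if
\[
\mathcal L\big(\sigma_n^{-1}(T_n-\psi(g_n))\,\big|\,P_{n,g_n}\big)\to Q
\]
for every sequence $g_n\in\Theta$ with $\|g_n-g_0\|_1=O(\sigma_n)$.
\end{defn}

A smaller radius would make the constant $\psi(g_0)$ regular with a degenerate limit. On the other hand $n\sigma_n\to\infty$, so edges at distance $\sigma_n$ give asymptotically orthogonal laws, by (\ref{eq:aff}) below. The local experiments are therefore far from asymptotically normal.

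For $p\in\R^k$ let
\[
V(p)=\frac1d\,\big|\{u\in\R^k:q(u)-p\cdot u\le1\}\big|\in(0,\infty].
\]
The gradient $p(x)=\nabla g_0(x)$ exists almost everywhere. With $\varphi_0(x)=\varphi(x,g_0(x))$ define
\begin{equation}\label{eq:Sigma}
\Sigma=\Gamma\Big(1+\frac1d\Big)\big(\kappa_0^{-1-1/d}+\kappa_1^{-1-1/d}\big)
\int_{[0,1]^k}\frac{\varphi_0(x)\varphi_0(x)^{T}}{V(p(x))^{1/d}}\,dx .
\end{equation}
Negative powers of $\infty$ are zero, and $\Sigma=\Sigma(g_0)$ may be singular.

\begin{thm}\label{thm:main}
In models (I) and (II) there are randomized estimators $S_n$, unbiased for $\psi$ on all of $\Theta$, such that the following holds for every $g_0\in\Theta$.

(a) If $g_n\in\Theta$ and $\|g_n-g_0\|_1=o(n^{-1/d})$, then
\[
\mathcal L\big(\sigma_n^{-1}(S_n-\psi(g_n))\,\big|\,P_{n,g_n}\big)\to N(0,\Sigma),
\]
and the covariance matrices converge as well. In particular $S_n$ is regular at $g_0$.

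(b) If $T_n$ is regular at $g_0$ with limit $Q$, then there is a distribution $\mu$ with
\[
\mathcal L\Big(\frac{S_n-\psi(g_0)}{\sigma_n},\frac{T_n-S_n}{\sigma_n}\,\Big|\,P_{n,g_0}\Big)\to N(0,\Sigma)\otimes\mu .
\]
Hence $Q=N(0,\Sigma)*\mu$. Moreover $Q=N(0,\Sigma)$ holds if and only if $(T_n-S_n)/\sigma_n\to0$ in $P_{n,g_0}$-probability.

(c) Let $\|\cdot\|$ be a seminorm on $\R^r$, and let $w\ge0$ be continuous and nondecreasing. Every sequence of estimators $T_n$ satisfies
\[
\lim_{B\to\infty}\liminf_{n\to\infty}\sup_{\|g-g_0\|_1\le B\sigma_n}
E_{n,g}\,w\Big(\frac{\|T_n-\psi(g)\|}{\sigma_n}\Big)\ge\int w(\|u\|)\,N(0,\Sigma)(du).
\]
If $w(t)=O(1+t^2)$, then $S_n$ attains equality.
\end{thm}

\begin{example}
Let $q(u)=L|u|$. For $|p|<L$ the set in the definition of $V(p)$ is an ellipsoid. If $\omega_k$ is the volume of the unit ball of $\R^k$, then
\[
V(p)^{-1/d}=(dL^k/\omega_k)^{1/d}\sqrt{1-|p|^2/L^2}\qquad(|p|\le L).
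\]
So the bound for the volume is proportional to the Lorentzian area of the edge. For the area of a planar region in white noise it is
\[
\sigma_n^2\Sigma=n^{-3/2}\sqrt{\pi/L}\int_0^1\sqrt{L^2-g_0'(x)^2}\,dx .
\]
An unmarked intensity that jumps from $\lambda_0$ to $\lambda_1$ has $\kappa_i=(\lambda_1-\lambda_0)^2/\lambda_i$. The support model is the case $\lambda_0=0$. Independent samples of fixed size are treated in Example \ref{ex:iid}.
\end{example}

\section{Unbiased estimation and an exact variance bound}\label{sec:2}

From now on all lengths are multiplied by $s=n^{1/d}$, and the rescaled objects keep their names. The window is $\X=[0,s]^d$, the intensity is $1$, and $q$ is unchanged. Volumes, $L_1$-distances and $\psi$ are multiplied by $n$. Put $m=s^k$. Then the radii $\sigma_n$ and $n^{-1/d}$ become $\sqrt m$ and $m$. The functions $p(x)$ and $\varphi_0(x)$ retain their original arguments $x\in[0,1]^k$. We usually drop the index $n$. Positive constants $c,C$ depend only on $d$, $q$, $\varphi$ and the noise.

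Choose $a\in(0,1]$ with $a|u|\le q(u)\le|u|/a$. Define a partial order by
\[
(x',y')\preceq(x,y)\iff y-y'\ge q(x-x').
\]
If $z$ lies on or below an edge $g\in\Theta$, then so does every $z'\preceq z$. The class $\Theta$ is closed under maxima and minima. Reflection in the centre of $\X$ maps the regions above edges to the regions below edges. It exchanges the indices $0$ and $1$ of the noise; in model (I) one also replaces $dY$ by $dz-dY$. We therefore give each construction for the upper side of an edge only, and mark its mirror image by a minus sign.

\medskip
\textbf{Properties of the noise.} Data on disjoint sets are independent. Let $P^1$ and $P^0$ be the laws that govern the data inside and outside $G$. Let $L_D\in[0,\infty]$ be the likelihood ratio of $P^1$ to $P^0$ for the data on a set $D$. Its distribution under either law depends only on $|D|$. The Hellinger affinity is
\begin{equation}\label{eq:aff}
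E^0L_D^{1/2}=E^1L_D^{-1/2}=e^{-\gamma|D|},
\end{equation}
where $\gamma=1/8$ in (I) and $\gamma=\frac12\int(\sqrt{d\nu_1}-\sqrt{d\nu_0})^2>0$ in (II). If $\kappa_0<\infty$, then $L_D$ is multiplicative over disjoint sets, and
\begin{equation}\label{eq:chi}
E^0L_D=1,\qquad E^0L_D^2=E^1L_D=e^{\kappa_0|D|}.
\end{equation}
In that case $L_D$ is a martingale along increasing sets. Thus the variables $L_D^2$ with bounded $|D|$ are uniformly integrable under $P^0$.

We also need linear statistics $\xi_j(\phi)$, for integers $j\ge j_0$, such that
\[
E_g\,\xi_j(\phi)=\int_G\phi .
\]
Their variance per unit volume should be at most $Cj^2$ on $G$, and equal to a number $\tau_j\to1/\kappa_0$ outside $G$. In (I) take $\xi_j(\phi)=\int\phi\,dY$. In (II), the infimum of $\int\chi^2d\nu_0$ over bounded $\chi$ with $\int\chi\,d(\nu_1-\nu_0)=1$ is $1/\kappa_0$. Repeating terms if necessary, choose a minimizing sequence with $|\chi_j|\le j$ for $j\ge j_0$, and put
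\[
\xi_j(\phi)=\sum_{\text{points }(z,\omega)}\phi(z)\chi_j(\omega)-\int\phi\,dz\int\chi_j\,d\nu_0 .
\]
We may take $j_0$ as large as we like.

\medskip
Our estimators are linear statistics with random weights. Divide $\X$ into congruent cubes $b$ of side $\varrho$, called pixels. Let $z_b=(x_b,y_b)$ be the centre of $b$, lowered by $(1+\sqrt k/a)\varrho$. Then $z_b\preceq z$ for all $z\in b$, and $z_b$ lies below the row of pixels that contains $b$.

\begin{lem}\label{lem:unb}
Fix $f\in\Theta$. For each pixel let $D_b\subset\{z\in\X\setminus F:z\preceq z_b\}$. Let $A_b$ be a function of the data on $D_b$, integrable under every $P_g$, with $E^1A_b=1$. Put
\[
\xi_b=\xi_j(\varphi1_{b\setminus F}),\qquad S^+=\sum_bA_b\,\xi_b .
\]
Then $E_gS^+=\int_{G\setminus F}\varphi$ for every $g\in\Theta$. Consequently
\begin{equation}\label{eq:S}
S=\int_F\varphi+S^+-S^-
\end{equation}
is unbiased on $\Theta$. The statistics $S^+$ and $S^-$ are independent.
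\end{lem}

\begin{proof}
Write
\begin{equation}\label{eq:dec}
S^+-\int_{G\setminus F}\varphi=R+\sum_bM_b,
\end{equation}
where
\[
R=\sum_b(A_b-1)\int_{(b\cap G)\setminus F}\varphi,\qquad M_b=A_b(\xi_b-E_g\xi_b).
\]
If $b$ meets $G$, then $D_b\subset G$ and $E_gA_b=1$. Hence $E_gR=0$. Since $D_b$ and $b$ are disjoint, $E_gM_b=0$. In the same way $E_gS^-=\int_{F\setminus G}\varphi$. Finally, $S^+$ and $S^-$ use the data on different sides of $f$.
\end{proof}

If the $A_b$ are square integrable, then the $M_b$ are uncorrelated. Indeed, if $b'\ne b$ lies in the same row as $b$ or in a lower one, then $\xi_b$ is independent of $(A_b,M_{b'})$.

For the lower bounds we enlarge $G_0$ by pieces of cones. For $z\notin G_0$ put
\[
K(z)=\{z'\in\X\setminus G_0:z'\preceq z\}.
\]
Its mirror image is $K^-(z)=\{z'\in G_0:z'\succeq z\}$ for $z\in G_0$.

\begin{lem}\label{lem:cones}
Suppose that $\kappa_0<\infty$. Take finitely many points $z_i\in\X\setminus G_0$ below the top of $\X$, numbered so that the volumes of $K_i=K(z_i)$ do not decrease. Put
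\[
K_i^\circ=K_i\cap\bigcup_{l<i}K_l,\qquad I_i=K_i\setminus K_i^\circ,\qquad X_i=L_{K_i}-L_{K_i^\circ}.
\]
Then $G_0\cup K_i$ and $G_0\cup K_i^\circ$ are regions below edges in $\Theta$, with likelihood ratios $L_{K_i}$ and $L_{K_i^\circ}$ relative to $P_{g_0}$. Under $P_{g_0}$ the $X_i$ are centred and orthogonal, and
\begin{equation}\label{eq:EX}
\kappa_0|I_i|\le EX_i^2\le\kappa_0|I_i|\,e^{\kappa_0|K_i|}.
\end{equation}
For $z\in I_i$ the number $|K_i|$ equals $v(z):=\min\{|K_l|:z\in K_l\}$.
\end{lem}

\begin{proof}
The set $G_0\cup K_i$ lies below $\max(g_0,y_i-q(x_i-\cdot))\in\Theta$. The edge of $G_0\cup K_i^\circ$ is obtained from such functions by maxima and minima. We have $X_i=L_{K_i^\circ}(L_{I_i}-1)$, and $I_i$ is disjoint from all earlier $K_l$. So the $X_i$ are martingale differences. By (\ref{eq:chi}),
\[
EX_i^2=e^{\kappa_0|K_i^\circ|}\big(e^{\kappa_0|I_i|}-1\big),
\]
which gives (\ref{eq:EX}). The last assertion follows from the numbering.
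\end{proof}

We set $v(z)=\infty$ if $z$ lies in none of the $K_l$, and we discard indices with $|I_i|=0$. The two lemmas determine the bound of Barankin (1949) for the volume.

\begin{thm}\label{thm:bar}
Let $\varphi=1$. For every $n$ and $g_0$, the infimum of $\Var_{g_0}T$ over all estimators $T$ that are unbiased on $\Theta$ equals
\[
\frac1{\kappa_0}\int_{\X\setminus G_0}e^{-\kappa_0|K(z)|}\,dz+\frac1{\kappa_1}\int_{G_0}e^{-\kappa_1|K^-(z)|}\,dz .
\]
A term with $\kappa_i=\infty$ is zero.
\end{thm}

\begin{proof}
Let $T$ be unbiased with finite variance. Then $\Cov_{g_0}(T,X_i)=|I_i|$. By (\ref{eq:EX}), the $X_i$ contribute to Bessel's inequality at least
\[
\sum_i\frac{|I_i|^2}{EX_i^2}\ge\frac1{\kappa_0}\int e^{-\kappa_0v(z)}\,dz .
\]
The mirror variables are independent of the $X_i$, so the two contributions add. Let the $z_i$ exhaust a dense sequence. Since $|K(z)|$ is continuous, $v(z)$ decreases to $|K(z)|$ almost everywhere. This proves the lower bound.

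For the converse apply Lemma \ref{lem:unb} with $f=g_0$. If $\kappa_0<\infty$, take $D_b=K(z_b)$, or $D_b=\emptyset$ when $z_b$ is not above $g_0$, and $A_b=L_{D_b}e^{-\kappa_0|D_b|}$. Then $R=0$ under $g_0$, and
\[
\Var_{g_0}S^+=\tau_j\sum_b|b\setminus G_0|\,e^{-\kappa_0|D_b|}.
\]
Let $\varrho\to0$ and $j\to\infty$. If $\kappa_0=\infty$, take $A_b=1$ and use $\tau_j\to0$.
\end{proof}

For $\nu_0=0$ this is the variance of the estimator of Rei\ss{} and Selk (2017). Thus each side of a noisy edge behaves, for this purpose, like a support model whose intensity is a chi-square divergence. The next lemma evaluates the cone volumes asymptotically. Let $K_f(z)$ be defined like $K(z)$, with $f$ in place of $g_0$.

\begin{lem}\label{lem:blow}
(a) Let $f_n\in\Theta$ and $\|f_n-g_0\|_1=o(m)$. Every subsequence has a further subsequence along which, for almost every $x\in(0,1)^k$,
\begin{equation}\label{eq:flat}
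f_n(sx+u)-g_0(sx)\to p(x)\cdot u\quad\text{locally uniformly in }u .
\end{equation}
For $f_n=g_0$ this holds along the whole sequence.

(b) Suppose that (\ref{eq:flat}) holds at $x$, and put $p=p(x)$. Let $z_n=(x_n,y_n)\in\X$, where $x_n-sx$ is bounded and $y_n-f_n(x_n)\to t>0$. Then
\[
|K_{f_n}(z_n)|\to V(p)\,t^d .
\]
The same is true if the set is cut off at a horizontal distance from $x_n$ that tends to infinity. If $V(p)<\infty$, then $K_{f_n}(z_n)$ eventually lies within horizontal distance $\rho(p)t+1$ of $x_n$, where $\rho(p)=\max\{|u|:q(u)-p\cdot u\le1\}$.
\end{lem}

\begin{proof}
(a) For $f_n=g_0$ this is Rademacher's theorem. For each radius $\rho$, the integral of $|f_n-g_0|(sx+u)$ over $x$ and $|u|\le\rho$ is at most $C\rho^k\|f_n-g_0\|_1/m\to0$. Pass to an almost everywhere convergent subsequence, and use the uniform Lipschitz bound.

(b) The vertical section of $K_{f_n}(z_n)$ over $x_n-u$ has length
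\[
\big(y_n-q(u)-f_n(x_n-u)\big)_+\to\big(t-q(u)+p\cdot u\big)_+ ,
\]
locally uniformly in $u$. The integral of the limit is $V(p)t^d$. If $V(p)=\infty$, Fatou's lemma finishes the proof.

Otherwise the convex set defining $V(p)$ is bounded. The expression in the left bracket is then eventually negative on the sphere $|u|=\rho(p)t+1$. By the Lipschitz condition it does not increase along rays from $u=0$. So it stays negative outside that sphere, and the claims follow.
\end{proof}

The constant in (\ref{eq:Sigma}) comes from
\begin{equation}\label{eq:gamma}
\frac1\kappa\int_0^\infty e^{-\kappa Vt^d}\,dt=\Gamma(1+1/d)\,\kappa^{-1-1/d}\,V^{-1/d}.
\end{equation}

\section{An estimator that is regular at every edge}\label{sec:3}

The weights in the proof of Theorem \ref{thm:bar} can have very large variance when $f$ is not the true edge. We truncate them.

\begin{lem}\label{lem:weights}
For $|D|=v$ and $j\ge1$ put
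\begin{equation}\label{eq:A}
A=\frac{\min(L_D,j)}{E^1\min(L_D,j)},\qquad e_j(v)=E^0A^2 .
\end{equation}
Then
\[
0\le A\le2j,\qquad \Var^1A\le4j^{5/2}e^{-\gamma v},\qquad e_j(v)\le Ce^{-cv},
\]
where $c,C$ do not depend on $j$. If $\kappa_0<\infty$, $j\to\infty$ and $v_j\to v\in[0,\infty]$, then $e_j(v_j)\to e^{-\kappa_0v}$.
\end{lem}

\begin{proof}
Write $L=L_D$, and let $\beta$ be the denominator of $A$. Since $E^1L^{-1}\le1$, Jensen's inequality gives $\beta\ge E^1(1+L^{-1})^{-1}\ge1/2$. By (\ref{eq:aff}),
\[
P^1(L<u)\le u^{1/2}e^{-\gamma v}.
\]
Hence $A\le2j$ and $\Var^1A\le4j^2P^1(L<j)\le4j^{5/2}e^{-\gamma v}$.

Put $u=e^{\gamma v/3}$. If $j\le u$, then $e_j(v)\le4j^{3/2}E^0L^{1/2}\le4e^{-\gamma v/2}$. If $j>u$, use $E^0\min(L,j)^2\le\beta$, which gives $e_j(v)\le1/\beta$. Here
\[
\beta\ge\max\big(1/2,\;uP^1(L\ge u)\big)\ge\max\big(1/2,\;u(1-e^{-5\gamma v/6})\big)\ge cu .
\]
This proves the exponential bound, and with it the last assertion for $v=\infty$. For $v<\infty$ that assertion follows from (\ref{eq:chi}) and the uniform integrability of $L^2$.
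\end{proof}

Given $f\in\Theta$ and $j\ge j_0$, we now define an estimator $S(f,j)$. Use pixels of side between $1/(2j)$ and $1/j$. Put $t_b=y_b-f(x_b)$ and $\theta=a^2/5$. The \emph{tip} of a pixel with $t_b>0$ is the set
\[
\{z\in\X:z\preceq z_b,\ y\ge y_b-\theta t_b\}.
\]
It has volume at least $ct_b^d$. On the tip we have $|x-x_b|\le\theta t_b/a\le t_b$. Thus every $g\in\Theta$ satisfies $y-g(x)\ge y_b-g(x_b)-2t_b/5$ there, and
\begin{equation}\label{eq:tip}
\text{the tip misses }G\text{ whenever }y_b-g(x_b)\ge t_b/2 .
\end{equation}
In particular it misses $F$.

Call a pixel \emph{high} if $t_b>j$, and \emph{low} otherwise. For a high pixel let $D_b$ be its tip. For a low pixel let
\[
D_b=\{z\in\X\setminus F:z\preceq z_b,\ |x-x_b|\le j\}.
\]
In both cases $|D_b|\ge c(t_b)_+^d$. Define $A_b$ by (\ref{eq:A}) with $D=D_b$, and let $S(f,j)$ be the estimator (\ref{eq:S}). It is unbiased on $\Theta$.

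\begin{prop}\label{prop:clt}
Let $j=j_n\to\infty$ with $j\le\log n$. Let $f=f_n$ and $g=g_n$ in $\Theta$ satisfy
\[
\Delta:=\|f-g\|_1\le e^{-j}m,\qquad\|g-g_0\|_1=o(m).
\]
Then $(S(f,j)-\psi(g))/\sqrt m$ converges under $P_g$ to $N(0,\Sigma)$, together with its covariance matrix.
\end{prop}

\begin{proof}
By linearity and the Cram\'er--Wold device we may assume $r=1$. By independence it suffices to show that the right side of (\ref{eq:dec}), divided by $\sqrt m$, has the normal limit and the variance given by the $\kappa_0$-term of (\ref{eq:Sigma}). Only pixels that are not contained in $F$ occur. For $z\in b$ we have $|y-f(x)-t_b|\le C/j$. Note that $j^C\Delta=o(m)$ for every constant $C$.

\emph{Step 1: the term $R$.} If $b$ meets $G$, then $D_b\subset G$. Lemma \ref{lem:weights} gives
\[
\|A_b-1\|_2\le Cj^{5/4}e^{-c(t_b)_+}.
\]
The weights $A_b$ and $A_{b'}$ are independent when $|x_b-x_{b'}|>2j+(t_b)_++(t_{b'})_+$. Summing the remaining covariances first over $b'$, we obtain
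\[
ER^2\le Cj^{k+5/2}\,|G\setminus F|\le Cj^{k+5/2}\Delta=o(m).
\]

\emph{Step 2: high pixels.} We have $EM_b^2\le Cj^2|b|\,EA_b^2$. If $y_b-g(x_b)\ge t_b/2$, then (\ref{eq:tip}) gives $EA_b^2=e_j(|D_b|)\le Ce^{-ct_b}$. These pixels contribute at most $Cj^2e^{-cj}m$ to the variance.

Every other high pixel satisfies $j<t_b<2(g-f)(x_b)$. For large $j$ it is therefore contained in $\{0<y-f(x)\le3(g-f)(x)\}$, a set of volume at most $3\Delta$. Since $A_b\le2j$, these pixels contribute at most $Cj^4\Delta$. So the sum of $M_b$ over all high pixels has variance $o(m)$.

\emph{Step 3: the variance of the low pixels.} On $D_b$, the laws $P_g$ and $P^0$ have affinity $e^{-\gamma|D_b\cap G|}$. Their total variation distance is thus at most $C|D_b\cap G|^{1/2}$, and
\[
\big|E_gA_b^2-e_j(|D_b|)\big|\le Cj^2|D_b\cap G|^{1/2}.
\]
Since $D_b\cap G\subset G\setminus F$, we have
\[
\sum_{\rm low}|b\setminus F|\,|D_b\cap G|\le Cj^d\Delta,\qquad\sum_{\rm low}|b\setminus F|\le Cjm .
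\]
Also $\Var_g\xi_b=\tau_j\int_{b\setminus F}\varphi^2+O(j^2|(b\cap G)\setminus F|)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:low}
\sum_{\rm low}EM_b^2=\tau_j\sum_{\rm low}e_j(|D_b|)\int_{b\setminus F}\varphi^2+O\big(j^C(\Delta+\sqrt{m\Delta})\big).
\end{equation}
The remainder is $o(m)$.

In the main term substitute $z=(sx,f(sx)+t)$ with $x\in[0,1]^k$ and $t>0$. This produces the factor $m$ and an integrand bounded by $Ce^{-ct}$. If $\kappa_0=\infty$, then $\tau_j\to0$ and (\ref{eq:low}) is $o(m)$. Otherwise pass to a subsequence as in Lemma \ref{lem:blow}(a). For almost all $(x,t)$, the pixel containing $z$ is eventually low, $|D_b|\to V(p(x))t^d$, and $\varphi(z)\to\varphi_0(x)$. By Lemma \ref{lem:weights} and dominated convergence, (\ref{eq:low}) divided by $m$ tends to
\[
\frac1{\kappa_0}\int\varphi_0(x)^2\int_0^\infty e^{-\kappa_0V(p(x))t^d}\,dt\,dx .
\]
By (\ref{eq:gamma}) this is the $\kappa_0$-term of $\Sigma$.

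\emph{Step 4: normality.} We use the following bound from Ross (2011), Section 3.2. Let centred variables $U_i$ have a dependency graph with neighbourhoods of size at most $D$, and let $\sigma^2$ be the variance of their sum. Then the Wasserstein distance between $\sigma^{-1}\sum U_i$ and $N(0,1)$ is at most an absolute constant times
\[
D^2\sigma^{-3}\sum E|U_i|^3+D^{3/2}\sigma^{-2}\Big(\sum EU_i^4\Big)^{1/2}.
\]
Apply this to the $M_b$ of the low pixels. Their number is at most $Cj^{d+1}m$, and $\|M_b\|_4\le Cj^2$. Each depends on data within horizontal distance $Cj$, so $D\le Cj^C$. If the limit variance is positive, the bound is $O(j^Cm^{-1/2})\to0$. If it is zero, convergence in $L_2$ suffices.
\end{proof}

It remains to choose $f$ and $j$ from the data. The minimax rate for the edge itself is of order $m$ in our units, and we need an error that is $o(m)$. The following lemma makes this possible at each fixed edge.

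\begin{lem}\label{lem:net}
For every $\varepsilon>0$ there are finite sets $\mathcal N_n(\varepsilon)\subset\Theta$ such that
\[
\limsup_n\frac{\log\#\mathcal N_n(\varepsilon)}m\le\varepsilon,\qquad
\limsup_n\min_{f\in\mathcal N_n(\varepsilon)}\frac{\|f-g_0\|_1}m\le\varepsilon
\]
for every fixed $g_0\in\Theta$.
\end{lem}

\begin{proof}
Take a regular grid in $[0,s]^k$ with mesh between $\ell$ and $2\ell$. Round the values of each $g\in\Theta$ at the nodes down to multiples of $\varepsilon/4$. Values at neighbouring nodes differ by $O(\ell)$. The logarithm of the number of resulting arrays is therefore at most
\[
\big(\ell^{-k}\log(C\ell/\varepsilon)+o(1)\big)\,m .
\]
Fix $\ell$ so large that this is at most $\varepsilon m$ for large $n$. For each array form the multilinear interpolant. Put into $\mathcal N_n(\varepsilon)$ one element of $\Theta$ whose $L_1$-distance from the interpolant is within $1$ of the infimum.

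Multilinear interpolation reproduces affine functions. So the error of interpolating the unrounded values of $g_0$ tends to zero at $sx$, whenever $g_0$ is differentiable at $x$. This error is bounded by $C\ell$. Hence the interpolant of the rounded values is within $(\varepsilon/4+o(1))m$ of $g_0$ in $L_1$. The corresponding element of $\mathcal N_n(\varepsilon)$ is within $(\varepsilon/2+o(1))m$.
\end{proof}

No rate is available in Lemma \ref{lem:net}. We therefore verify the accuracy of the pilot on fresh data. This is easy because $\|f-g\|_1$ is a linear functional of $1_G$.

\medskip
\textbf{Construction of $S_n$.} By auxiliary randomization, the data can be split into independent subsamples whose intensities add up to $1$. Subsamples can also be pooled. In (II) this is thinning, and in (I) it is the usual splitting of a Gaussian observation.

Let $\xi$ denote $\xi_{j_0}$, computed from a subsample of intensity $\alpha$ and normalized to remain unbiased. The Gaussian and Poisson moment generating functions give
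\begin{equation}\label{eq:mgf}
\log E_g\exp\big(u\alpha(\xi(\phi)-E_g\xi(\phi))\big)\le C\alpha u^2\int\phi^2\qquad(|u|\le1,\ |\phi|\le1).
\end{equation}
Put $H=s^{1-1/(2d)}$. Run through the levels $j=\lfloor\log\log n\rfloor,\dots,j_0$ in decreasing order. At level $j$ use two new subsamples, each of intensity $\alpha_j=2^{-j-3}$.
\begin{enumerate}
\item With the first subsample, choose $f_j\in\mathcal N_n(e^{-3j})$ to maximize $\xi(1_F)-|F|/2$.
\item Let $\Pi^+$ and $\Pi^-$ be the parts of $\X$ within vertical distance $H$ above and below $f_j$. With the second subsample compute
\[
\hat\Delta_j=\xi(1_{\Pi^+})+|\Pi^-|-\xi(1_{\Pi^-}).
\]
Stop if $\hat\Delta_j\le e^{-j}m/2$ or $j=j_0$.
\end{enumerate}
Let $\hat\jmath$ be the level at which the procedure stops. Pool all data that have not been used, and let $S_n$ be the estimator $S(f_{\hat\jmath},\hat\jmath)$ computed from them. Here the rescaling of Section \ref{sec:2} is taken for their intensity $n'$, which satisfies
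\begin{equation}\label{eq:nprime}
1-2^{-\hat\jmath-1}\le n'/n\le1 .
\end{equation}
For the values of $n$ at which there are no levels, put $S_n=\xi_{j_0}(\varphi)$.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
The event $\{\hat\jmath=j\}$ and the edge $f_j$ depend only on the subsamples of levels $\ge j$. Conditionally on these, the pooled data form a sample of intensity $n'$. So $S_n$ is unbiased by Lemma \ref{lem:unb}. Now let $g=g_n$ satisfy $\|g_n-g_0\|_1=o(m)$. For the analysis, imagine that all levels are carried out.

Given $f_j$, the mean of $\hat\Delta_j$ is $\int\min(|f_j-g|,H)$. By (\ref{eq:mgf}), a deviation from this mean by more than $e^{-j}m/4$ has probability at most
\[
2\exp\big(-c\alpha_je^{-2j}m/H\big)\le2\exp\big(-c\,s^{1/(2d)}(\log n)^{-3}\big).
\]
Outside an event of probability $o(n^{-4})$, no such deviation occurs at any level. Then a level that passes the test in (2) has $\int\min(|f_j-g|,H)\le e^{-j}m$.

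If $|f_j-g|$ reached the value $H$ somewhere, the Lipschitz bound would make this integral at least $cH^d=cs^{d-1/2}$. This exceeds $m$ for large $n$. Hence passing the test implies $\|f_j-g\|_1\le e^{-j}m$.

Next fix a large $j$. By Lemma \ref{lem:net} there is, for large $n$, an $f^*\in\mathcal N_n(e^{-3j})$ with $\|f^*-g\|_1\le2e^{-3j}m$. The criterion in (1) has mean $(|G|-\|f-g\|_1)/2$. Apply (\ref{eq:mgf}) with $\phi=1_F-1_{F^*}$ and a small fixed $u$. The probability that the criterion at $f$ is at least that at $f^*$ is at most
\[
\exp\big(-c\alpha_j\|f-g\|_1+C\alpha_j\|f^*-g\|_1\big).
\]
A union bound gives
\[
P_g\big(\|f_j-g\|_1>e^{-j}m/4\big)\le\exp\big(m(Ce^{-3j}-c\,2^{-j}e^{-j})\big).
\]
This is exponentially small in $m$, because $2e<e^3$ and $j$ is large. So each sufficiently large fixed level passes the test with probability $1-o(n^{-4})$.

By a diagonal argument there are numbers $j_1(n)\to\infty$ such that the event
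\[
\hat\jmath\ge j_1(n),\qquad\|f_{\hat\jmath}-g\|_1\le e^{-\hat\jmath}m
\]
has probability at least $1-n^{-4}$ for large $n$. By (\ref{eq:nprime}), Proposition \ref{prop:clt} applies with intensity $n'\sim n$ to every sequence of outcomes in this event. Thus the conditional laws and covariance matrices converge uniformly on it. Off this event the conditional second moment of $S_n-\psi(g)$ is $O(n^3)$, since there are $O(nj^d)$ pixels and $\|A_b\xi_b\|_2\le Cj^2$. This proves (a).
\end{proof}

\begin{rem}
For the volume the randomization can be removed. The conditional expectation $\bar S_n$ of $S_n$ given the data is unbiased. Theorem \ref{thm:bar} at $g_n$, Lemma \ref{lem:blow} and Fatou's lemma give $\Var_{g_n}\bar S_n\ge(\Sigma-o(1))m$. Hence
\[
E_{g_n}(S_n-\bar S_n)^2=\Var_{g_n}S_n-\Var_{g_n}\bar S_n=o(m),
\]
and $\bar S_n$ also satisfies Theorem \ref{thm:main}(a).
\end{rem}

\section{Limit experiments and the convolution theorem}\label{sec:4}

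Fix $g_0$ and a large integer $\ell$. Place a grid of cubes $\Lambda$ of side $\ell$ in $[0,s]^k$, and ignore the incomplete ones. A point $z=(x,y)\in\ell^{-1}\mathbb Z^d$ is \emph{admissible} for $\Lambda$ if
\[
0<y-g_0(x)\le\ell,\qquad K(z)\subset(\operatorname{int}\Lambda)\times\R .
\]
For large $n$ these points lie below the top of $\X$. If $\kappa_0<\infty$, apply Lemma \ref{lem:cones} to them and put
\[
W_\Lambda^+=\sum_i\frac{\Phi_i}{EX_i^2}\,X_i,\qquad\Phi_i=\int_{I_i}\varphi .
\]
If $\kappa_0=\infty$, put $W_\Lambda^+=0$. Define $W_\Lambda^-$ by reflection, with $\Phi_i=-\int_{I_i}\varphi$, and let $W_\Lambda=W_\Lambda^++W_\Lambda^-$. Each $X_i$ is a difference of two likelihood ratios. Thus
\[
W_\Lambda=\sum_{g\in\mathcal M_\Lambda}c_g(Z_g-1),\qquad Z_g=\frac{dP_g}{dP_{g_0}},\quad c_g\in\R^r,
\]
where $\mathcal M_\Lambda$ is a list of edges in $\Theta$ that agree with $g_0$ outside $\operatorname{int}\Lambda$.

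The length of this list and the distances $\|g-g_0\|_1$ are bounded in terms of $\ell$. The vectors $c_g$ are bounded, by (\ref{eq:EX}). Orthogonality gives
\begin{equation}\label{eq:key}
\Cov_{g_0}W_\Lambda=\sum_i\frac{\Phi_i\Phi_i^T}{EX_i^2}=\sum_{g\in\mathcal M_\Lambda}(\psi(g)-\psi(g_0))\,c_g^T,
\end{equation}
where the middle sum runs over both sides of the edge. Define
\begin{align*}
W_{n,\ell}&=\frac1{\sqrt m}\sum_\Lambda W_\Lambda,&
\Sigma_{n,\ell}&=\Cov_{g_0}W_{n,\ell},\\
U_{n,\ell}&=\frac1{\sqrt m}\sum_\Lambda\sum_{g\in\mathcal M_\Lambda}|c_g|(Z_g-1),&
\delta_{n,\ell}&=\frac1m\sum_\Lambda\sum_{g\in\mathcal M_\Lambda}|c_g|(\psi(g)-\psi(g_0)).
\end{align*}

\begin{lem}\label{lem:info}
For every $u\in\R^r$,
\[
\liminf_{\ell\to\infty}\liminf_{n\to\infty}u^T\Sigma_{n,\ell}\,u\ge u^T\Sigma u .
\]
\end{lem}

\begin{proof}
It suffices to treat the upper side, with $\kappa_0<\infty$. Let $v(z)$ be the least volume of $K(z')$ over admissible points $z'$ with $z\in K(z')$. The sets $I_i$ have bounded diameter, lie within bounded distance of the edge, and have total volume $O(m)$. By (\ref{eq:EX}) and the uniform continuity of $\varphi$, the contribution of the upper side is at least
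\[
\frac1{\kappa_0}\int(u\cdot\varphi_0(x))^2\int_0^\infty e^{-\kappa_0v(sx,\,g_0(sx)+t)}\,dt\,dx-o(1).
\]
Fix a point $x$ of differentiability with $V(p)<\infty$, where $p=p(x)$. Fix $t>0$ with $(1+\rho(p))(t+1)\le\sqrt\ell/2$, and put $z=(sx,g_0(sx)+t)$. There is a lattice point $z'\succeq z$ with $|z'-z|\le C/\ell$. Its height above $g_0$ lies between $t$ and $t+C/\ell$. By Lemma \ref{lem:blow},
\[
\limsup_n|K(z')|\le V(p)(t+C/\ell)^d,
\]
and $K(z')$ eventually lies within horizontal distance $\sqrt\ell$ of $sx$.

So $z'$ is eventually admissible, unless $sx$ lies in no cube or within $\sqrt\ell$ of the boundary of its cube. The exceptional $x$ have measure at most $C\ell^{-1/2}+o(1)$. Since $V(p)\ge c$, they reduce the resulting lower bound by $O(\ell^{-1/2})$. Apply Fatou's lemma, let $\ell\to\infty$, and use (\ref{eq:gamma}).
\end{proof}

For $h\in\R^r$ and $B>|h|$ we define a prior on $\Theta$. Independently for each cube $\Lambda$, choose $g\in\mathcal M_\Lambda$ with probability
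\[
(h\cdot c_g+B|c_g|)/\sqrt m ,
\]
and keep $g_0$ with the remaining probability. For large $n$ these numbers are probabilities. The chosen pieces agree with $g_0$ on the boundaries of the cubes. Cutting a segment at these boundaries shows that they combine to an edge in $\Theta$. Let $P_{n,h,B}$ be the resulting mixture of the laws $P_g$.

\begin{lem}\label{lem:lan}
Fix $\ell$. Every subsequence has a further subsequence along which $\Sigma_{n,\ell}\to\Sigma_\ell$, $\delta_{n,\ell}\to\delta_\ell$, and the following holds for all $|h|<B$.

(a) Under $P_{g_0}$, the pair $(W_{n,\ell},U_{n,\ell})$ converges to a centred Gaussian vector $(W,U)$ with $\Cov W=\Sigma_\ell$, and
\[
\log\frac{dP_{n,h,B}}{dP_{g_0}}=h\cdot W_{n,\ell}+BU_{n,\ell}-\frac12\Var(h\cdot W+BU)+o_P(1).
\]

(b) Under the prior, $(\psi(g)-\psi(g_0))/\sqrt m\to\Sigma_\ell h+B\delta_\ell$ in probability. There is a constant $B'$ such that $\|g-g_0\|_1\le B'\sqrt m$ with probability tending to one.
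\end{lem}

\begin{proof}
Choose the subsequence so that $\delta_{n,\ell}$ and the covariance matrix of $(W_{n,\ell},U_{n,\ell})$ converge. The likelihood ratio is
\[
\prod_\Lambda\big(1+Y_\Lambda/\sqrt m\big),\qquad Y_\Lambda=\sum_{g\in\mathcal M_\Lambda}(h\cdot c_g+B|c_g|)(Z_g-1).
\]
There are $O(m)$ cubes. Variables that belong to different cubes are independent and centred, and the squares $Z_g^2$ are uniformly integrable. So Lindeberg's condition holds. It gives the Gaussian limit, as well as $\max|Y_\Lambda|=o_P(\sqrt m)$ and $m^{-1}\sum(Y_\Lambda^2-EY_\Lambda^2)\to0$ in probability. A Taylor expansion of the logarithm proves (a).

Under the prior, $\psi(g)-\psi(g_0)$ is a sum of $O(m)$ independent bounded terms. Each is nonzero with probability $O(m^{-1/2})$, so the variance of the sum is $O(\sqrt m)$. By (\ref{eq:key}) its mean is $\sqrt m(\Sigma_{n,\ell}h+B\delta_{n,\ell})$. Likewise $\|g-g_0\|_1$ has mean and variance $O(\sqrt m)$. Chebyshev's inequality proves (b).
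\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Regularity along every sequence implies that the convergence to $Q$ is uniform over $\|g-g_0\|_1\le B'\sqrt m$, for each $B'$. By Lemma \ref{lem:lan}(b), therefore,
\begin{equation}\label{eq:mixreg}
\mathcal L\big((T_n-\psi(g_0))/\sqrt m\,\big|\,P_{n,h,B}\big)\to Q*\varepsilon_{\Sigma_\ell h+B\delta_\ell},
\end{equation}
where $\varepsilon_u$ is the point mass at $u$.

Start from any subsequence. By tightness and a diagonal argument, pass to a further subsequence along which Lemma \ref{lem:lan} holds for all $\ell$ and
\[
\Big(\frac{T_n-\psi(g_0)}{\sqrt m},\frac{S_n-\psi(g_0)}{\sqrt m},(W_{n,\ell},U_{n,\ell})_\ell\Big)\to\big(T,S,(W_\ell,U_\ell)_\ell\big)
\]
in distribution under $P_{g_0}$. Le Cam's third lemma and (\ref{eq:mixreg}) give, for $t\in\R^r$ and $|h|<B$,
\[
E\,e^{it\cdot T+h\cdot W_\ell+BU_\ell}=\widehat Q(t)\,e^{it\cdot(\Sigma_\ell h+B\delta_\ell)}\,E\,e^{h\cdot W_\ell+BU_\ell}.
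\]
Both sides are entire functions of $(h,B)$, and they agree on an open subset of $\R^{r+1}$. Hence they agree everywhere. Take $B=0$ and $h=i(u-t)$ with $u\in\R^r$. This yields
\begin{equation}\label{eq:cf}
E\,e^{it\cdot(T-W_\ell)+iu\cdot W_\ell}=\widehat Q(t)\,e^{t^T\Sigma_\ell t/2}\,e^{-u^T\Sigma_\ell u/2}.
\end{equation}

By part (a) of the theorem, (\ref{eq:cf}) also holds for $S$, with $Q=N(0,\Sigma)$. Taking $u=0$ shows that $\Sigma_\ell\le\Sigma$ and that $S-W_\ell$ has the law $N(0,\Sigma-\Sigma_\ell)$. Together with Lemma \ref{lem:info} this gives
\begin{equation}\label{eq:conv}
\Sigma_\ell\to\Sigma\qquad(\ell\to\infty).
\end{equation}
So $W_\ell\to S$ in probability. Letting $\ell\to\infty$ in (\ref{eq:cf}), we obtain
\[
E\,e^{it\cdot(T-S)+iu\cdot S}=\widehat Q(t)\,e^{t^T\Sigma t/2}\,e^{-u^T\Sigma u/2}.
\]
Thus $S$ and $T-S$ are independent, and the law $\mu$ of $T-S$ has the Fourier transform $\widehat Q(t)e^{t^T\Sigma t/2}$. This does not depend on the subsequence, so the whole sequence converges. Finally, $Q=N(0,\Sigma)$ is equivalent to $\mu=\varepsilon_0$.
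\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
By monotone convergence we may assume that $w$ is bounded, and hence uniformly continuous. Let $\lambda$ be the left side of the asserted inequality. The maximal risk increases with the radius. So there is one subsequence along which its upper limit is at most $\lambda$ for every fixed radius $B'\sqrt m$. Pass to a further subsequence along which Lemma \ref{lem:lan} holds for all $\ell$. The argument for (\ref{eq:conv}) used only $S_n$, and it applies here too.

Fix $\ell$ and a finite set $\mathcal H\subset\R^r$, and choose $B>\max_{h\in\mathcal H}|h|$. By Lemma \ref{lem:lan}(a), the experiments $\{P_{n,h,B}:h\in\mathcal H\}$ converge weakly to
\[
\{N(\Sigma_\ell h,\Sigma_\ell):h\in\mathcal H\}.
\]
In these experiments, estimate $\Sigma_\ell h$ by $(T_n-\psi(g_0))/\sqrt m-B\delta_\ell$. By Lemma \ref{lem:lan}(b) and the uniform continuity of $w$, the maximal risk of this estimator has upper limit at most $\lambda$.

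Le Cam's asymptotic minimax theorem says that this upper limit is at least the minimax risk of the limit experiment. The supremum of these minimax risks over all finite $\mathcal H$ is $\int w(\|u\|)\,N(0,\Sigma_\ell)(du)$; see van der Vaart (1998), Chapter 8. Let $\ell\to\infty$ and use (\ref{eq:conv}).

For $S_n$, part (a) gives convergence in law and uniform integrability of the squared errors, along every sequence in the local neighbourhoods. This proves the statement about equality.
\end{proof}

\begin{example}\label{ex:iid}
Let $\nu_0\neq\nu_1$ be probability measures. We observe $n$ independent pairs $(z_i,\omega_i)$. Here $z_i$ is uniform on $[0,1]^d$, and $\omega_i$ has the law $\nu_1$ if $z_i\in G$ and $\nu_0$ otherwise. This covers regression with a jump and classification with noisy labels. For example, two normal laws with unit variance whose means differ by $\eta$ give $\kappa_0=\kappa_1=e^{\eta^2}-1$.

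In model (II) the total number of points is now ancillary. With probability tending to one, a Poisson sample of intensity $n+n^{2/3}$ contains $n$ independent pairs. Conversely, $n$ pairs contain a Poisson sample of intensity $n-n^{2/3}$. Both changes of intensity alter $\sigma_n$ by a factor tending to one. Compute $S_n$ from the smaller Poisson sample, and regard all estimators as functions of the larger one. It follows that the limit law in Theorem \ref{thm:main}(a), part (b), and the lower bound in part (c) hold for samples of fixed size, with the same $\Sigma$.
\end{example}

\begin{rem}
(a) The estimator $S_n$ is linear in $\varphi$, and its pilot does not depend on $\varphi$. Weak convergence in $\R^{\mathbb N}$ is determined by finite-dimensional marginals. So the convolution theorem also holds for countably many continuous weight functions at once. The efficient limit is a white noise on the edge, whose intensity is the measure appearing in (\ref{eq:Sigma}).

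(b) Like H\'ajek's theorem, Theorem \ref{thm:main} is local at a fixed parameter. The construction in Section \ref{sec:3} is not uniform in $g_0$, and we make no claim about the minimax constant over the whole of $\Theta$. If $\Sigma=0$, the theorem shows that a rate faster than $\sigma_n$ is attained at $g_0$, but it does not identify that rate.
\end{rem}

\begin{thebibliography}{99}

\bibitem{BR} Baldin, N. and Rei\ss, M. (2016). Unbiased estimation of the volume of a convex body. \emph{Stochastic Process. Appl.} 126, 3716--3732.

\bibitem{Ba} Barankin, E. W. (1949). Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20, 477--501.

\bibitem{BLZ} Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. \emph{Ann. Statist.} 25, 2607--2625.

\bibitem{Ga} Gayraud, G. (1997). Estimation of functionals of density support. \emph{Math. Methods Statist.} 6, 26--46.

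\bibitem{Ha} H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.

\bibitem{IH} Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer, New York.

\bibitem{JO} Janssen, A. and Ostrovski, V. (2013). The convolution theorem of H\'ajek and Le Cam -- revisited. arXiv:1309.4984.

\bibitem{KT} Korostelev, A. P. and Tsybakov, A. B. (1993). \emph{Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics 82. Springer, New York.

\bibitem{LM} Last, G. and Molchanov, I. (2022). Poisson hulls. arXiv:2212.02150.

\bibitem{LC} Le Cam, L. (1994). An infinite dimensional convolution theorem. In \emph{Statistical Decision Theory and Related Topics V}, 401--411. Springer, New York.

\bibitem{PSS} P\"otzelberger, K., Schachermayer, W. and Strasser, H. (2000). On the convolution theorem for infinite-dimensional parameter spaces. Preprint, Vienna.

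\bibitem{RS} Rei\ss, M. and Selk, L. (2017). Efficient estimation of functionals in nonparametric boundary models. \emph{Bernoulli} 23, 1022--1055.

\bibitem{RW} Rei\ss, M. and Wahl, M. (2019). Functional estimation and hypothesis testing in nonparametric boundary models. \emph{Bernoulli} 25, 2597--2619.

\bibitem{Ro} Ross, N. (2011). Fundamentals of Stein's method. \emph{Probab. Surv.} 8, 210--293.

\bibitem{V89} van der Vaart, A. W. (1989). On the asymptotic information bound. \emph{Ann. Statist.} 17, 1487--1500.

\bibitem{V98} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem{Zh} Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. \emph{Ann. Statist.} 33, 2022--2041.

\end{thebibliography}

\end{document}
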